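# A Covariance Proof of the Li–Elia Upper Bound for Gaussian Channels with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an additive Gaussian channel with additive Gaussian feedback noise, where the two noises are independent and have positive definite covariances. Li and Elia bounded the $n$-block rate of linear feedback schemes by the optimal value of a convex problem. We prove this bound in a few lines by recognizing each matrix in the problem as a covariance matrix. Neither directed information nor a Schur complement is needed, and the argument extends to nonlinear encoders. We state the problem with a transposition misprint corrected. Two examples show that this correction is necessary and that the companion lower bound of Li and Elia fails in general.

## I. Introduction

Cover and Pombra [3] characterized the $n$-block capacity of a Gaussian channel with ideal feedback, and their formula can be written as a determinant maximization problem [4]. For noisy feedback, the closest work is that of Li and Elia. Their main theorem [1, Theorem 1] bounds the rate of the Cover–Pombra scheme by a problem of the same type. Its proof first bounds the rate by a conditional directed information, using the chain rule and two Markov chains. It then evaluates that quantity with a second chain-rule computation. Finally it reaches the convex problem through a change of variables and two Schur complements. The sequel [2] takes the same route and extends the bound to arbitrary encoders.

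In this paper we read the convex problem directly off the channel. After each noise is multiplied by its inverse covariance, the semidefinite constraint says that a covariance matrix is positive semidefinite. The trace constraint is the input power, and the objective is a difference of two Gaussian entropies. The whole bound then rests on one inequality: revealing the feedback noise to the decoder cannot reduce mutual information.

The idea of revealing that noise is taken from [1]. The fact that causal feedback leaves the noise entropy unchanged is used in [3], and joint covariances are familiar optimization variables for ideal feedback [5], [6]. Our contribution is the identification of the matrices in [1], which removes the intermediate steps.

The statement in [1] needs one repair. The off-diagonal blocks of its semidefinite constraint are transposed relative to the condition that its proof sets out to encode. We prove the intended statement in full generality and show that the printed one is false.

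Sections II and III give the preliminaries and the model. Section IV contains the complete proof of the bound. Section V extends it to arbitrary encoders, Section VI gives the two examples, and Section VII concludes.

*Notations:* Random vectors are columns, and $Y^i=(Y_1,\dots,Y_i)^T$. The block length $n$ is fixed, so we write $Y$ for $Y^n$. Matrices are bold, $\mathbf I$ is the identity, and $\mathbf K>0$ ($\mathbf K\ge0$) means positive definite (semidefinite). Logarithms are to base 2.

## II. Technical Preliminaries

We use $I(A;U)=h(U)-h(U|A)$, the inequality $I(A;U)\le I(A;U,U')$, and the following textbook facts.

**Lemma 1** ([7, Ch. 8]). *Let $U\in\mathbb R^d$ have a density and finite second moments. Its differential entropy is unchanged by an affine map of determinant one, and*

$$h(U)\le\tfrac12\log\big((2\pi e)^d\det\mathbb E(UU^T)\big),$$

*with equality when $U$ is zero-mean Gaussian.*

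## III. Modeling and Achievable Rate

### A. Modeling

The forward noise $W\sim N(0,\mathbf K_w)$ and the feedback noise $V\sim N(0,\mathbf K_v)$ are independent vectors in $\mathbb R^n$, with $\mathbf K_w>0$ and $\mathbf K_v>0$. Stationarity is not assumed.

A *linear scheme* consists of a message vector $S\sim N(0,\mathbf K_s)$, independent of $(W,V)$, and a strictly lower triangular matrix $\mathbf B$. The covariance $\mathbf K_s$ may be singular. The channel input and output are

$$X=S+\mathbf B(W+V),\qquad Y=X+W=S+(\mathbf I+\mathbf B)W+\mathbf BV.\tag{1}$$

The power constraint is $\operatorname{tr}\mathbb E(XX^T)\le nP$.

### B. $n$-block Achievable Rate

As in [1], the rate of a scheme is $\frac1nI(S;Y)$. We write $R^{noisy}_{n,max}(P)$ for its supremum over all linear schemes that meet the power constraint. (The determinant expression for this rate in [1, Sec. III] should have prefactor $\frac1{2n}$ in place of $\frac1n$.)

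## IV. An Upper Bound on $R^{noisy}_{n,max}(P)$

**Theorem 1** (Li and Elia [1], with transposes corrected). *In the model of Section III, $R^{noisy}_{n,max}(P)$ is at most the optimal value $U_n(P)$ of the following convex problem, in which $\mathbf H$ is symmetric and $\mathbf B$ is strictly lower triangular:*

$$\underset{\mathbf H,\mathbf B}{\text{maximize}}\quad\frac1{2n}\log\det\begin{bmatrix}\mathbf K_v^{-1}&\mathbf B^T\\ \mathbf B&\mathbf H\end{bmatrix}-\frac1{2n}\log\det(\mathbf K_v^{-1}\mathbf K_w)\tag{2}$$

*subject to*

$$\operatorname{tr}(\mathbf H-\mathbf K_w\mathbf B^T-\mathbf B\mathbf K_w-\mathbf K_w)\le nP,\tag{3}$$

$$\begin{bmatrix}\mathbf H&\mathbf I+\mathbf B&\mathbf B\\ \mathbf I+\mathbf B^T&\mathbf K_w^{-1}&\mathbf 0\\ \mathbf B^T&\mathbf 0&\mathbf K_v^{-1}\end{bmatrix}\ge0.\tag{4}$$

*Proof.* The problem is convex because every matrix in it is affine in $(\mathbf H,\mathbf B)$ and $\log\det$ is concave.

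Fix a linear scheme that meets the power constraint. Put $\mathbf H=\mathbb E(YY^T)$, $\hat W=\mathbf K_w^{-1}W$ and $\hat V=\mathbf K_v^{-1}V$. The vectors $\hat W$ and $\hat V$ are independent with covariances $\mathbf K_w^{-1}$ and $\mathbf K_v^{-1}$, and (1) gives

$$\mathbb E(Y\hat W^T)=\mathbf I+\mathbf B,\qquad\mathbb E(Y\hat V^T)=\mathbf B.\tag{5}$$

Thus the matrices in (3) and (4) are the covariances of $Y-W=X$ and of $(Y,\hat W,\hat V)$, respectively. Hence $(\mathbf H,\mathbf B)$ is feasible.

Likewise, the block matrix in (2) is the covariance of $(\hat V,Y)$, while the covariance of $(\hat V,W)$ has determinant $\det(\mathbf K_v^{-1}\mathbf K_w)$. For fixed $S$, the map $(\hat V,W)\mapsto(\hat V,Y)$ is affine with determinant $\det(\mathbf I+\mathbf B)=1$. So $h(\hat V,Y|S)=h(\hat V,W)$, and

$$I(S;Y)\le I(S;\hat V,Y)=h(\hat V,Y)-h(\hat V,W).\tag{6}$$

By Lemma 1, the right side is $n$ times the objective (2) at $(\mathbf H,\mathbf B)$. ∎

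**Remark 1.** The proof in [1] also identifies $U_n(P)$ with the largest value of $\frac1n\big(h(Y|V)-h(W)\big)$ over linear schemes of power at most $P$. This follows here too. The right side of (6) equals $h(Y|V)-h(W)$, so it suffices to check that every feasible pair comes from a scheme.

Given a feasible pair, take a zero-mean Gaussian vector $(Y,\hat W,\hat V)$ whose covariance is the matrix in (4). Set $W=\mathbf K_w\hat W$, $V=\mathbf K_v\hat V$ and $S=Y-(\mathbf I+\mathbf B)W-\mathbf BV$. By (5), $S$ is uncorrelated with $(W,V)$ and therefore independent of it. The power constraint is (3).

## V. An Upper Bound for Arbitrary Encoders

Linearity was used only to obtain (5), to compute the conditional entropy, and to make $Y$ Gaussian. With a suitable definition of $\mathbf B$, the same proof gives the $n$-block bound of [2], again with the transposes corrected.

**Theorem 2.** *Let $W,V$ be as in Section III, and let the message $M$ be independent of $(W,V)$. Suppose that $Y=X+W$, that $X_i=f_i(M,Y^{i-1}+V^{i-1})$ for measurable functions $f_i$, and that $\operatorname{tr}\mathbb E(XX^T)\le nP$. Then $\frac1nI(M;Y)\le U_n(P)$.*

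*Proof.* Let $Z=W+V$. Since $Y+V=X+Z$, induction shows that $X_i$ is a function of $(M,Z^{i-1})$. Define $\mathbf H,\hat W,\hat V$ as before, and put $\mathbf B=\mathbb E(X\hat V^T)$.

We have $\mathbb E(\hat WZ^T)=\mathbb E(\hat VZ^T)=\mathbf I$. Uncorrelated jointly Gaussian vectors are independent, and $M$ is independent of the noises. This has two consequences.

1. For $j\ge i$, the variable $\hat V_j$ is independent of $(M,Z^{i-1})$, and hence of $X_i$. So $\mathbf B$ is strictly lower triangular.
2. The vector $\hat W-\hat V$ is independent of $(M,Z)$, and hence of $X$. So $\mathbb E(X\hat W^T)=\mathbf B$.

Therefore (5) holds. The matrices in (2)–(4) are the second-moment matrices of the same vectors as before, and $(\mathbf H,\mathbf B)$ is feasible.

For fixed $M$ and $V$, the map $W\mapsto Y$ adds to each $W_i$ a function of $W^{i-1}$. It is a bijection, and integrating one coordinate at a time shows that it preserves Lebesgue measure. Thus $h(\hat V,Y|M)=h(\hat V,W)$, and (6) holds with $M$ in place of $S$. By Lemma 1, its right side is at most $n$ times the objective. ∎

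## VI. Examples and Discussion

The proofs above do not depend on this section. It explains why we corrected the printed statement and why we do not reprove the lower bound of [1]. Both examples take $n=2$, $P=35$ and

$$\mathbf K_w=\begin{bmatrix}10&9\\9&10\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0&0\\b&0\end{bmatrix}.$$

Let $\nu$ be the variance of $V_1$. The covariance of $Y-S$ is

$$\mathbf N=\begin{bmatrix}10&9+10b\\9+10b&10+18b+(10+\nu)b^2\end{bmatrix},\qquad\det\mathbf N=19+10\nu b^2.$$

A scheme has $\mathbf H=\mathbf K_s+\mathbf N$ and rate $\frac14\log(\det\mathbf H/\det\mathbf N)$. Constraint (3) reads $\operatorname{tr}\mathbf H\le90+18b$. For $\mathbf H\ge0$, the arithmetic–geometric mean inequality then gives

$$\det\mathbf H\le(45+9b)^2.\tag{7}$$

**Example 1 (the transposes matter).** In [1] and [2], constraint (4) is printed with $\mathbf B$ and $\mathbf B^T$ interchanged. By a Schur complement, the printed constraint says

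$$\mathbf H\ge(\mathbf I+\mathbf B)^T\mathbf K_w(\mathbf I+\mathbf B)+\mathbf B^T\mathbf K_v\mathbf B.$$

Take $\mathbf K_v=\operatorname{diag}(0.1,\,270)$. Taking traces gives $20+18b+280b^2\le90+18b$, so $|b|\le\frac12$. The objective (2) equals $\frac14\log\big((\det\mathbf H-\nu b^2H_{11})/19\big)$. By (7), the printed problem therefore has value at most

$$\tfrac14\log(49.5^2/19)<\tfrac14\log129.$$

Now consider the scheme with $b=1$ and $\mathbf K_s=54\mathbf I-\mathbf N$. This is a valid covariance because $\operatorname{tr}\mathbf N=48.1$. The scheme meets the power constraint with equality, and its rate is $\frac14\log(54^2/20)=\frac14\log145.8$. Hence the printed problem is not an upper bound.

**Example 2 (the companion lower bound).** Put $\mathbf K_z=\mathbf K_w+\mathbf K_v$. Theorem 2 of [1] asserts that $R^{noisy}_{n,max}(P)\ge\frac1{2n}\log(\det\mathbf H/\det\mathbf K_z)$ whenever $\mathbf B$ is strictly lower triangular and

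$$\operatorname{tr}(\mathbf H-\mathbf K_z\mathbf B^T-\mathbf B\mathbf K_z-\mathbf K_z)\le nP,\qquad\mathbf H\ge(\mathbf I+\mathbf B)^T\mathbf K_z(\mathbf I+\mathbf B).$$

Take $\mathbf K_v=\mathbf K_w/10$, $b=1$ and $\mathbf H=55\mathbf I$. The trace on the left is $68.2\le70$. The matrix inequality holds with either placement of the transposes, since in both cases its right side is positive semidefinite with trace $52.8$. The asserted lower bound is therefore at least $\frac14\log(2500/19)>\frac14\log131$.

However, $\nu=1$ here. By (7) and the Cauchy–Schwarz inequality, every linear scheme that meets the power constraint satisfies

$$\frac{\det\mathbf H}{\det\mathbf N}\le\frac{(45+9b)^2}{19+10b^2}\le\frac{45^2}{19}+\frac{9^2}{10}<115.$$

So the assertion is false. The argument in [1] treats $Y+V$ as a degraded version of $Y$, which it need not be, because $Y$ itself depends on $V$. This example has colored feedback noise, and it does not decide the case of white feedback noise simulated in [1].

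## VII. Conclusion

With its transposes corrected, the convex problem of Li and Elia is a description of the joint covariance of the output and the two rescaled noises. Their upper bound follows from this description and one entropy comparison. The same proof covers every causal encoder that meets the average power constraint.

## References

[1] C. Li and N. Elia, "Bounds on the achievable rate of noisy feedback Gaussian channels under linear feedback coding scheme," *Proc. IEEE Int. Symp. Inf. Theory*, pp. 71–75, 2011. arXiv:1108.2816.

[2] C. Li and N. Elia, "Upper bound on the capacity of Gaussian channels with noisy feedback," arXiv:1201.1588, 2012.

[3] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 37–43, 1989.

[4] L. Vandenberghe, S. Boyd, and S.-P. Wu, "Determinant maximization with linear matrix inequality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 19, no. 2, pp. 499–533, 1998.

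[5] A. Gattami, "Feedback capacity of Gaussian channels revisited," arXiv:1511.06866, 2015.

[6] O. Sabag, V. Kostina, and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994, 2021.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
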